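# Final-energy opacity in multi-energy timed automata: tight bounds and a decidability frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy levels of a device at the end of a task, possibly together with the duration of the task, may betray a secret. André and Bakiri formalised this leak on guarded multi-energy timed automata. They decided opacity in 3EXPSPACE (2EXPSPACE without energy guards) when all energies are discrete and never decrease. We show that existential opacity is PSPACE-complete and that weak and full opacity are coNEXPTIME-complete, with energy guards, and even if one of the discrete energies may decrease. When the duration is hidden, the three problems remain decidable with one additional continuous energy, provided it never decreases and is never tested. For weak and full opacity, each of these restrictions is necessary when the number of discrete non-decreasing energies is unbounded. In particular, both problems are undecidable when the duration is observed together with one such continuous energy and a fixed number of discrete non-decreasing ones.

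**Keywords:** opacity, timed automata, energy, complexity, Parikh images

## 1 Introduction

Timed automata (TAs) [AD94] describe real-time systems by a finite control and real-valued clocks. Their priced and energy extensions [BBBR07, BFL+08, FSSW18] add variables that change at a location-dependent rate and jump along edges. These variables model quantities such as charge or heat, which can often be measured from outside the system.

**Opacity.** A system is opaque if its observable behaviour does not give away a secret. For TAs, opacity is undecidable when the attacker sees timed traces [Cas09]. Decidability can be recovered by restricting the model or by coarsening the observations [ADL24, ADL26]. In execution-time opacity [ALL+23], only the duration of a run is visible. Dépernet and Lefaucheux [DL26] recently proved that its weak and full versions are coNEXPTIME-complete.

André and Bakiri [AB26] let the attacker read the final energies (EN-opacity), or the final energies and the duration (ET-EN-opacity). Their main results, Theorems 1 and 2, concern energies that are discrete and never decrease. They give a 2EXPSPACE bound, which becomes 3EXPSPACE with energy guards. Their Theorems 3 and 4 give decidability, without a complexity bound, for a single discrete energy that may decrease. Continuous rates are handled only if rates change and runs end at integer times. Lower bounds are left open. We know of no later improvement of these results.

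**Contributions.** Our first contribution is the exact complexity for a class containing the classes of all four theorems. The energies are discrete, may be guarded, and at most one of them may decrease. Existential opacity is then PSPACE-complete, and weak and full opacity are coNEXPTIME-complete (Theorem 1). These energies therefore add nothing to the complexity of execution-time opacity. The upper bounds use the Parikh-image constructions of Atig et al. [ACH+16] and of Kopczyński and To [KT10, To10]. The lower bounds follow from [AD94, HH16].

Our second contribution removes discreteness for one energy. EN-opacity remains decidable with an additional unguarded, non-decreasing energy whose rate may change at any time (Theorem 2). The upper bounds persist if no energy decreases or if all clock constraints are non-strict. The non-strict case uses the convexity argument of Fränzle et al. [FSSW18]. Strict constraints need a new argument, because attaining an integer value can depend on unboundedly many equalities between unbounded sums. We show that all but polynomially many of these equalities can be checked with bounded numbers.

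Our third contribution is that the duration cannot be observed in this setting: weak and full ET-EN-opacity are undecidable with one continuous energy and a fixed number of discrete ones, all unguarded and non-decreasing (Theorem 3). Together with two simpler reductions, adapted from [Hac76] and [FSSW18], this gives a dichotomy for weak and full opacity. It applies whenever arbitrarily many discrete, non-decreasing, unguarded energies are allowed (Corollary 1).

**Outline.** Sections 2 and 3 recall the model and the problems. Section 4 collects shared constructions. Section 5 treats discrete energies. Sections 6 and 7 treat continuous rates, without and with observation of the duration. Section 8 concludes.

## 2 Preliminaries

Integers are written in binary. *Polynomial* refers to the size of the input automaton, and *exponential* means at most two to the power of a polynomial. Floors of vectors are taken coordinatewise.

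### 2.1 Guarded multi-energy timed automata

We use the model of [AB26], omitting actions and labels, which play no role here.

**Definition 1.** A *guarded multi-energy timed automaton* (guarded META) has finitely many locations, edges, clocks and energies. It has an initial location and disjoint sets of private and final locations. Each location carries an invariant and an integer rate for each energy. Each edge carries a guard, a set of clocks to reset, and an integer update for each energy. Guards and invariants are conjunctions of comparisons ($<,\le,\ge,>$) of a clock or an energy with an integer.

A *run* starts in the initial location with all variables equal to 0, alternates delays and edges, and ends on entering a final location. During a delay, clocks grow at rate 1 and energies at their current rates. An edge tests its guard, resets its clocks and adds its updates. At all times, the invariant must hold and all energies must be non-negative. We exclude the trivial case of a final initial location. A location is *urgent* if its invariant prevents time from passing.

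**Subclasses.** An energy is

- *discrete* if all its rates are 0, and *continuous* otherwise;
- *positive* if all its rates and updates are non-negative, and *non-monotone* otherwise;
- *guarded* if it occurs in a guard or an invariant;
- *plain* if it is discrete, positive and unguarded.

An automaton is discrete (positive) if all its energies are. It is a *META* if no energy is guarded. It is *closed* if its clock constraints are non-strict.

### 2.2 One-counter automata and Parikh images

A *one-counter automaton* (OCA) is a nondeterministic finite automaton (NFA), with silent transitions, that can increment, decrement and zero-test a counter over $\mathbb N$. Accepting runs start and end with counter 0. We use the following known facts.

- **(F1)** From an OCA with $N$ states over $k$ letters, one can compute in quasi-polynomial time an NFA of size $kN^{O(\log N)}$ with the same Parikh image [ACH+16, Theorem 22].
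- **(F2)** From an NFA with $N$ states over $k$ letters, one can compute in time $(kN)^{O(k^2)}$ its Parikh image as a union of linear sets $b+P\mathbb N^p$, with $p\le k$ and entries at most $(kN)^{O(k)}$ [To10, Theorem 4.1; KT10].
- **(F3)** If $k$ linear equations in $p$ unknowns, with integer data of absolute value at most $R$, have a solution over $\mathbb N$, then they have one with entries at most $p(kR)^{2k+1}$ [Pap81]. Consequently, existential Presburger arithmetic is in NP.
- **(F4)** An OCA that has an accepting run has one of length polynomial in its number of states [CCH+19].
- **(F5)** Presburger-definable subsets of $\mathbb N^k$, Parikh images of NFAs and Parikh images of context-free grammars are effectively the same sets [GS66, Par66].

## 3 Opacity in guarded METAs

The EN-observation of a run is its vector of final energies. Its ET-EN-observation is this vector together with its duration. A run is *private* if it visits a private location, and *public* otherwise. For a fixed $\sigma\in\{\mathrm{EN},\mathrm{ET\text{-}EN}\}$, let $O_{\rm priv}$ and $O_{\rm pub}$ be the sets of $\sigma$-observations of private and public runs. We write $O(\mathcal A)$ for the set of observations of all runs of $\mathcal A$.

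**Definition 2** ([AB26]). A guarded META is *$\exists$-$\sigma$-opaque* if $O_{\rm priv}\cap O_{\rm pub}\neq\emptyset$. It is *weakly $\sigma$-opaque* if $O_{\rm priv}\subseteq O_{\rm pub}$, and *fully $\sigma$-opaque* if $O_{\rm priv}=O_{\rm pub}$.

Each $\delta\in\{\exists,\text{weak},\text{full}\}$ gives a decision problem.

> **$\delta$-$\sigma$-opacity problem.** Given a guarded META, decide whether it is $\delta$-$\sigma$-opaque.

## 4 Generic ingredients

### 4.1 From runs to one-counter automata

In Sections 4.1 and 4.2, $\mathcal A$ has $d$ discrete energies, at most one of which is non-monotone. It may also have one continuous energy, which is then positive and unguarded.

A *path* $\pi$ is a sequence of consecutive edges, numbered $1,\dots,m$, from the initial location to a final one. It determines all values of the discrete energies. Call it *feasible* if these values are non-negative and satisfy the energy constraints along $\pi$. Let $Z_\pi$ be the set of timestamp vectors $0=t_0\le t_1\le\dots\le t_m$ that satisfy the clock constraints along $\pi$. Invariants are convex, so $Z_\pi$ is defined by comparisons of differences $t_i-t_j$ with integers. The runs of $\mathcal A$ are exactly the pairs $(\pi,t)$ with $\pi$ feasible and $t\in Z_\pi$.

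Add a clock $z$ that is never reset and a clock $y$ that is reset by every edge. Let $H$ be the resulting number of clocks, and let $M$ be the largest absolute value of a constant in a constraint. Our *regions* record the integer parts of the clocks capped at $M+1$, which fractional parts are zero, and the order of all fractional parts, including those of clocks above $M$. As with the usual regions [AD94], this is a time-abstract bisimulation with exponentially many classes.

An OCA *of dimension $k$* has as letters the unit vectors of $\mathbb Z^k$ and their opposites. We view letters as outputs. An arbitrary integer vector is output in unit steps. Let $\operatorname{Sum}(\mathcal C)$ be the set of total outputs of the accepting runs of $\mathcal C$. We call $\mathcal C$ *small* if its dimension is polynomial, its states are strings of polynomial length, and its transitions and its initial and final states can be recognised in polynomial time from $\mathcal A$.

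**Lemma 1.** *There is a small OCA whose accepting runs are, up to bookkeeping steps, the sequences of regions and edges followed by the private runs of $\mathcal A$. It outputs the final values of the discrete energies. The same holds for public runs. If $\mathcal A$ is positive, no counter is needed.*

*Proof.* The control stores the location, the region, whether a private location has been visited, and $\min(\eta,M+1)$ for each discrete energy $\eta$. This suffices to evaluate all constraints. Updates are applied and output in unit steps, with the remaining amount stored in binary.

For the non-monotone energy $\eta$, the counter holds $\max(\eta-M-1,0)$. An increment goes to the stored value if that value is at most $M$, and to the counter otherwise. A decrement goes to the counter if it is non-zero. Otherwise it goes to the stored value, and it blocks if that value is 0. On reaching a final location, the OCA checks the privacy bit and silently empties its counter. ∎

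### 4.2 Comparing sets of observations

In our decidable cases, an observation is a pair $(v,e)\in\mathbb N^d\times\mathbb R_{\ge0}$. Here $e$ is the duration, the continuous energy, or 0. Put
$$\kappa(e)=\lfloor e\rfloor+\lceil e\rceil .$$
Thus $\kappa$ numbers the sets $\{0\},(0,1),\{1\},\dots$ consecutively.

An OCA $\mathcal C$ of dimension at least $d+1$ *represents* a set $O$ if $S=\{x\in\mathbb Z^{d+1}:(x,\mathbf 0)\in\operatorname{Sum}(\mathcal C)\}$ is contained in $\mathbb N^{d+1}$ and
$$(v,e)\in O\iff(v,\kappa(e))\in S .$$
The coordinates after the first $d+1$ are called *auxiliary*. Since $\kappa$ is onto $\mathbb N$, two represented sets intersect, or one contains the other, exactly when the same holds for their sets $S$.

**Lemma 2.** *On any class of automata for which $O_{\rm priv}$ and $O_{\rm pub}$ are represented by small OCAs, existential opacity is in PSPACE, and weak and full opacity are in coNEXPTIME.*

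*Proof.* Let $\mathcal C$ be small, of dimension $k$. If $N$ is exponential, so is any quasi-polynomial function of $N$. Hence (F1) and (F2) give, in exponential time, the Parikh image of $\mathcal C$ as a union of linear sets with exponential entries and at most $2k$ periods. Replacing each letter by its vector expresses $\operatorname{Sum}(\mathcal C)$ as a union of sets $b+P\mathbb N^p\subseteq\mathbb Z^k$ with the same bounds.

*Weak and full opacity.* We first make the periods linearly independent. If the columns $P_i$ are dependent, Cramer's rule gives an integer vector $\gamma$ with $P\gamma=0$, with exponential entries, at least one of which is positive. Subtract $\gamma$ from $\lambda\in\mathbb N^p$ for as long as the result is non-negative. This preserves $P\lambda$ and stops with $\lambda_i<\gamma_i$ for some $i$. So $b+P\mathbb N^p$ is the union, over all $i$ and $0\le j<\gamma_i$, of the linear sets with base $b+jP_i$ and with period $P_i$ removed. This recursion has depth at most $2k$ and exponential branching, so it takes exponential time.

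For independent columns, choose an invertible $p\times p$ submatrix of $P$, with determinant $\Delta$. Its rows determine the only possible solution $\lambda$ of $P\lambda=x-b$, and $|\Delta|\lambda$ is an integer affine function of $x$. Membership of $x$ is thus a conjunction of linear equations, inequalities and congruences modulo $|\Delta|$.

Setting the auxiliary coordinates to 0, we obtain quantifier-free formulas $\psi_{\rm priv}$ and $\psi_{\rm pub}$ of exponential size for the two sets $S$. Weak opacity fails iff $\psi_{\rm priv}\wedge\neg\psi_{\rm pub}$ is satisfiable. Congruences and their negations have short existential definitions, so (F3) puts this test in NEXPTIME. For full opacity, use the symmetric difference.

*Existential opacity.* Let $\mathcal C$ run the private OCA and then the public one, negating the first $d+1$ output coordinates of the latter and giving it fresh auxiliary coordinates. Then $\mathcal C$ is small, and opacity holds iff $\mathbf 0\in\operatorname{Sum}(\mathcal C)$.

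Suppose this is the case. Applying (F3) to a linear set of the Parikh image shows that $\mathcal C$ accepts a word of exponential length with sum $\mathbf 0$. Applying (F4) to the product of $\mathcal C$ with this word gives an accepting run of exponential length. Such a run can be guessed step by step, storing the state, the counter and the partial sum in polynomial space. ∎

### 4.3 Ingredients for the lower bounds

Let $\mathcal P$ and $\mathcal Q$ be automata over the same energies, without private locations. The automaton $\mathcal P\cup\mathcal Q$ chooses between them from an urgent initial location. The automaton $\langle\mathcal P,\mathcal Q\rangle$ does the same, but enters $\mathcal P$ through an urgent private location. It has $O_{\rm priv}=O(\mathcal P)$ and $O_{\rm pub}=O(\mathcal Q)$.

As in [ADL24], the inclusion $O(\mathcal P)\subseteq O(\mathcal Q)$ is equivalent both to weak opacity of $\langle\mathcal P,\mathcal Q\rangle$ and to full opacity of $\langle\mathcal P\cup\mathcal Q,\mathcal Q\rangle$. For these two problems it therefore suffices to prove hardness of inclusion. Also, by (F5), every Presburger set is the set of EN-observations of a META with plain energies and urgent locations.

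We reduce from the following problem, for a suitable constant $r$.

> **(D)** Given a system $\Lambda$ of linear equations in unknowns $a_i,b_i,c_i$ $(1\le i\le r)$, decide whether it has a solution in positive integers with $c_i=a_ib_i$ for all $i$.

Problem (D) is undecidable. There is a fixed polynomial equation with one parameter whose solvability in positive integers is undecidable [Mat93]. Introduce one triple for each multiplication in it, and connect the triples by linear equations.

## 5 Opacity problems for discrete METAs

We begin by excluding two non-monotone energies. With guards, this is [AB26, Proposition 2]. The weak multiplication technique of Rabin and Hack [Hac76] lets plain energies replace the guards.

**Proposition 1.** *For both values of $\sigma$, weak and full $\sigma$-opacity are undecidable for closed discrete METAs with two non-monotone energies and a fixed number of plain ones.*

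*Proof.* All locations are urgent, so the two kinds of observation are equivalent. We use non-monotone energies $p,q$ and plain energies $a_i,a_i',b_i,c_i$. Below, "repeat" means any number of times, possibly zero. The gadget $G_i$ is:

1. Repeat $(p:+1,\ a_i:+1)$.
2. Repeat the following pass: do $(b_i:+1)$; repeat $(p:-1,\ q:+1,\ c_i:+1)$; repeat $(q:-1,\ p:+1)$.
3. Repeat $(p:-1,\ a_i':+1)$.

Suppose $G_i$ is entered with $p=q=0$. Then $p+q=a_i$ during step 2, so $c_i\le a_ib_i$. The gadget is left with $p+q=a_i-a_i'$. Conversely, every triple with $c_i\le a_ib_i$ can be produced with $a_i'=a_i$.

Let $K$ be the set of energy vectors that satisfy $\Lambda$, with $a_i,b_i,c_i\ge1$ and $a'_i=a_i$ for all $i$. Let $\mathcal P$ execute $G_1,\dots,G_r$ in turn. If a run of $\mathcal P$ ends in $K$, then by induction each gadget was entered with $p=q=0$. Hence $c_i\le a_ib_i$ for all $i$.

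Let $\mathcal Q_i$ execute $G_i$ without incrementing $a_i'$, and omitting exactly one increment of $c_i$. It then freely increments all energies other than $a_i,b_i,c_i$. Its observations are exactly the vectors with $c_i<a_ib_i$. Let $\mathcal Q$ be the union of the $\mathcal Q_i$ and of an automaton for the complement of $K$. Then $O(\mathcal P)\not\subseteq O(\mathcal Q)$ iff (D) has a solution. ∎

With at most one non-monotone energy, we obtain the exact complexity.

**Theorem 1.** *Consider discrete guarded METAs with any number of energies, at most one of which is non-monotone. For both values of $\sigma$, $\exists$-$\sigma$-opacity is PSPACE-complete, and weak and full $\sigma$-opacity are coNEXPTIME-complete. Hardness holds already when all energies are plain.*

*Proof.* *Upper bounds.* For EN-opacity, take $e=0$ and combine Lemmas 1 and 2.

For ET-EN-opacity, let the OCAs of Lemma 1 output 1 in coordinate $d+1$ whenever $z$ enters or leaves an integer value. On a run $(\pi,t)$, these outputs add up to $\kappa(t_m)$. It remains to show that every $e$ with $\kappa(e)=\kappa(t_m)$ is also a duration of $\pi$. Choose an increasing bijection $g$ of $\mathbb R$ with $g(0)=0$, $g(x+1)=g(x)+1$ and $g(t_m)=e$. It preserves every comparison between $t_i$ and $t_j+k$ for $k\in\mathbb Z$. So $(g(t_i))_i\in Z_\pi$. The OCAs therefore represent $O_{\rm priv}$ and $O_{\rm pub}$, and Lemma 2 applies.

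*Lower bounds.* For a TA $\mathcal P$, the automaton $\langle\mathcal P,\mathcal P\rangle$ is existentially opaque iff $\mathcal P$ can reach a final location. This is PSPACE-hard [AD94].

Equivalence of regular commutative grammars is coNEXPTIME-hard [HH16]. These grammars are finite automata labelled by vectors over $\mathbb N$, hence METAs with plain energies and urgent locations. An equality $S_1=S_2$ is the inclusion of $(S_1\times\{0\})\cup(S_2\times\{1\})$ in $(S_2\times\{0\})\cup(S_1\times\{1\})$. So Section 4.3 applies. ∎

For ET-EN-opacity, coNEXPTIME-hardness holds even without energies [DL26].

## 6 EN-opacity with a continuous energy

Our constructions store real numbers by cyclically resetting clocks, as in [HKPV98, FSSW18]. A *wheel* uses clocks $x_1,\dots,x_k$. To initialise it, reset $x_k$ and traverse $k$ locations of rate 0. Leaving the $j$-th location resets $x_j$, and the last exit has guard $x_k=1$. The delays $\xi_1,\dots,\xi_k$ are arbitrary non-negative reals with sum 1.

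A *round* traverses $k$ locations, called *phases*. The $j$-th phase is left when $x_j=1$, resetting $x_j$. Locations between rounds have invariant $x_k\le0$. Each clock is reset exactly one time unit after its previous reset, so phase $j$ lasts $\xi_j$ in every round.

### 6.1 Guarded or non-monotone continuous energies

The next reduction uses the encoding of integers by their reciprocals from [FSSW18].

**Proposition 2.** *For each $\delta$, $\delta$-EN-opacity is undecidable for closed automata with three clocks, a fixed number of plain energies, and one continuous energy $\eta$ that is either (a) positive and guarded, or (b) non-monotone and unguarded.*

*Proof.* For each $i\le r$ in turn, $\mathcal P$ initialises a three-phase wheel. Put $\nu=\xi_1$ and $\lambda=\xi_1+\xi_2$. With rates 0 and 1, a round can add $\nu$, $\lambda$ or $1-\lambda$ to $\eta$. Then $\mathcal P$ executes three blocks:

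1. Repeat a round that adds $\lambda$ and increments $a_i$.
2. Repeat a round that adds $\nu$ and increments $c_i$.
3. Add $1-\lambda$ once, then repeat a round that adds $\nu$ and increments $b_i$.

All three blocks add exactly 1 iff $a_i\lambda=1$, $c_i\nu=1$ and $b_i\nu=\lambda$. Some $0\le\nu\le\lambda\le1$ satisfy these equations iff $a_i,b_i\ge1$ and $c_i=a_ib_i$.

In case (a), test $\eta=j$ after the $j$-th block overall. Let $K$ be the solution set of $\Lambda$.

In case (b), follow each block by the updates $\eta:-1$ and $\eta:+2$, on separate edges, and then by a copy of the block. The copy uses the same wheel, has its rates multiplied by $-2$, and increments a primed energy instead of the original one. Let $K$ require $\Lambda$ and equality of primed and unprimed energies. Consider a run whose plain energies end in $K$, and a block that starts at $\eta=0$ and adds $A$. After the update $-1$ we have $\eta=A-1$. After the copy we have $\eta=1-A$. Non-negativity forces $A=1$, and the next block starts at $\eta=0$ again. Conversely, if $A=1$, then $\eta$ stays non-negative throughout.

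In both cases, $O(\mathcal P)$ meets $K\times\mathbb R_{\ge0}$ iff (D) has a solution. Both this set and its complement are observation sets of automata in the class: generate the plain energies, then wait at rate 1. Use the former as $O(\mathcal Q)$ for existential opacity, and the latter for inclusion. ∎

### 6.2 One positive unguarded continuous energy

**Theorem 2.** *Consider guarded METAs with any number of discrete energies, at most one of which is non-monotone, and with at most one continuous energy, which is positive and unguarded. For each $\delta$, $\delta$-EN-opacity is decidable. If the automaton is also positive or closed, then $\exists$-EN-opacity is in PSPACE, and weak and full EN-opacity are in coNEXPTIME.*

Fix one kind of run, private or public. Let $O$ be its set of observations and $\mathcal C$ its OCA from Lemma 1. All paths below are feasible, are of this kind, and have $Z_\pi\ne\emptyset$. The final value of the continuous energy is
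$$f_\pi(t)=s_0+\sum_{i=1}^m s_it_i .$$
Here $s_0$ is the sum of its updates, and $s_i$ is its rate before edge $i$ minus its rate after edge $i$. Final locations count as having rate 0.

Let $\bar Z_\pi$ be the closure of $Z_\pi$, obtained by making all constraints non-strict. We use digitisation [HMP92]. If $t\in\bar Z_\pi$ and $0\le\theta<1$, then $\lfloor t+\theta\rfloor\in\bar Z_\pi$, because rounding preserves $t_i\le t_j+k$ for $k\in\mathbb Z$. The average of $\lfloor t+\theta\rfloor$ over $\theta$ is $t$. Hence
$$f_\pi(u)\le f_\pi(t)\le f_\pi(u')\quad\text{for some integer points }u,u'\in\bar Z_\pi. \tag{1}$$

Call $(v,e)$ *surrounded* if some path $\pi$ with final discrete energies $v$ has integer points $u,u'\in\bar Z_\pi$ with $f_\pi(u)<e<f_\pi(u')$.

**Lemma 3.** *The surrounded pairs belong to $O$, and their set is represented by a small OCA. If $\mathcal A$ is closed, then $O$ itself is represented by a small OCA.*

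*Proof.* The set $f_\pi(Z_\pi)$ is an interval whose closure contains $f_\pi(\bar Z_\pi)$. So surrounded pairs belong to $O$.

Alongside $\mathcal C$, simulate two integer-time executions of the same edges under the non-strict constraints. Their clocks are capped at $M+1$, and they take unit delays independently. Let $k$ and $k'$ be their final continuous energies. Both are sums of contributions of single steps, so the OCA can output
$$(v,\ 2k+1,\ 2k'-2k-2).$$
It then outputs any number of copies of $(\mathbf 0,1,-1)$ and $(\mathbf 0,0,-1)$. When the last coordinate is 0, the middle one ranges over the integers from $2k+1$ to $2k'-1$. Finally, $\kappa(e)$ lies in this range iff $k<e<k'$.

If $\mathcal A$ is closed, then (1) and convexity show that $O$ is described by $k\le e\le k'$. In that case, output $(v,2k,2k'-2k)$ instead. ∎

**Example 1.** Initialise a two-phase wheel with strict guards, so that $0<\xi_1<1$. Perform $p$ rounds adding $\xi_1$ and $q$ rounds adding $\xi_2$. If $p\ne q$, this path attains exactly the values strictly between $p$ and $q$. If $p=q$, it attains only $p$. Whether the integer $p$ is attained thus depends on an equality of two unbounded counts. A loop that reinitialises the wheel creates arbitrarily many such equalities.

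To describe these equalities, consider a run of $\mathcal C$. Each region partitions the clocks into blocks of equal fractional part, and delays preserve the blocks. An edge moves the clocks it resets into the block of fractional part 0, creating that block if there is none. Blocks that become empty disappear. A *cluster* is a block followed from its creation to its disappearance, or to the end of the run. At most $H$ clusters are alive at any position.

Index $i\ge1$ belongs to the cluster that receives $y$ at edge $i$. Index 0 belongs to the *initial* cluster, which contains $z$ throughout. If $t$ follows the run, all $t_i$ in one cluster have the same fractional part. This fractional part is 0 exactly for the initial cluster.

The run is *balanced* if $\sum_{i\in c}s_i=0$ for every non-initial cluster $c$. In that case, $f_\pi(t)=f_\pi(\lfloor t\rfloor)$. The latter value is a sum over the steps of the run: an edge contributes its update, and a time step at which $z$ becomes an integer contributes the current rate.

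**Lemma 4.** *Let $(\pi,t)$ be a run whose observation $(v,e)$ is not surrounded. Then the corresponding run of $\mathcal C$ is balanced. Moreover, for each non-initial cluster $c$, with indicator vector $\mathbf 1_c$, there are $u,u'\in\bar Z_\pi\cap(\lfloor t\rfloor+\{0,1\}^{m+1})$ with*
$$u'-u=\mathbf 1_c\qquad\text{and}\qquad f_\pi(u)=f_\pi(u')=e .$$

*Proof.* By (1), $f_\pi$ cannot take values on both sides of $e$ on $Z_\pi$. So $t$ is an extremum of $f_\pi$ on $Z_\pi$.

Each constraint of $Z_\pi$ bounds the value $t_i-t_j$, at edge $i$, of a clock last reset at index $j$. This includes $t_{i-1}\le t_i$, through the clock $y$. If that value is an integer, then $i$ and $j$ lie in the same cluster. Hence $t\pm\varepsilon\mathbf 1_c\in Z_\pi$ for small $\varepsilon>0$. Extremality gives $\sum_{i\in c}s_i=0$.

Let $\varphi\in(0,1)$ be the fractional part on $c$, and put $\theta=1-\varphi$. Take $u'=\lfloor t+\theta\rfloor$ and $u=\lfloor t-\varepsilon\mathbf 1_c+\theta\rfloor$. These points lie in $\bar Z_\pi$ and differ by $\mathbf 1_c$. Each differs from $\lfloor t\rfloor$ by a 0/1 vector that is constant on clusters and zero on the initial cluster. Balance gives $f_\pi(u)=f_\pi(u')=e$. ∎

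The accepting runs of $\mathcal C$, viewed as words of transitions, form a context-free language. Fix a grammar for it in Chomsky normal form, whose nonterminals record the states of $\mathcal C$ at both ends of the factor they derive. If $\mathcal A$ is positive, take the right-linear grammar of $\mathcal C$, in which every left child is a leaf.

For a node $\nu$ of a derivation tree and a cluster $c$, let $s(\nu,c)$ be the sum of the $s_i$ over the edges $i\in c$ below $\nu$. Given a bound $B$, call a non-initial cluster $c$ *heavy* if $|s(\nu,c)|>B$ for some $\nu$. Put
$$J=2H(d+2).$$

**Lemma 5.** *One can compute a bound $B$, exponential if $\mathcal A$ is positive, with the following property. If the observation of a run is not surrounded, then every derivation tree of the corresponding run of $\mathcal C$ has fewer than $J$ heavy clusters.*

*Proof.* Suppose that $c_1,\dots,c_J$ are distinct heavy clusters, with witnessing nodes $\nu_1,\dots,\nu_J$. We fix $B$ below, and rearrange the tree to show that the observation $(v,e)$ is surrounded.

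*Labels and weights.* Take points $u^j,u'^j$ for $c_j$ from Lemma 4. Decorate each edge $i$ with the $2J$ bits $u^j_i-\lfloor t_i\rfloor$ and $u'^j_i-\lfloor t_i\rfloor$.

For one sequence of bits $\beta$, with $\beta_0=0$, a finite automaton of exponential size can check that $\lfloor t\rfloor+\beta\in\bar Z_\pi$. Indeed, the $i$-th delay of this vector is $\beta_i-\beta_{i-1}$ plus the number of times $z$ becomes an integer between edges $i-1$ and $i$. That number and the clock values can be capped at $M+2$.

Label each node of the tree with:

- its nonterminal, and the states of the $2J$ checking automata at both ends of its factor;
- for each $j$ and each end, whether $c_j$ is not yet created, alive, or gone;
- for each $j$, whether the node is in the subtree of $\nu_j$, is a proper ancestor of $\nu_j$, or neither.

The number of labels has an exponential bound $Q$ that does not depend on $B$.

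Give each leaf a weight in $\mathbb Z^D$, where $D=d+3J$. The first $d$ coordinates are its contribution to $v$. The coordinates $F_j$ and $F_j'$ are its contributions to $f_\pi(u^j)$ and $f_\pi(u'^j)$, according to
$$f_\pi(\lfloor t\rfloor+\beta)=f_\pi(\lfloor t\rfloor)+\sum_{i\ge1}s_i\beta_i .$$
The coordinate $h_j$ is its contribution to $s(\nu_j,c_j)$. Put $g_j=F_j'-F_j$. This equals $s_i$ on an edge $i\in c_j$, and 0 on all other leaves.

*Pumps.* A *pump* is the context between a node and a proper descendant with the same label. We decompose the tree as in the proof of Parikh's theorem. While some branch repeats a label $Q+2$ times, take a minimal subtree containing such a branch. Of its $Q+1$ consecutive pumps, at least one can be cut out without losing any label from the tree. Cut out that pump.

This process leaves a base tree and a multiset of pumps, all of height $O(Q^2)$. The base tree contains all labels of the original tree, so the pumps can be reinserted with arbitrary multiplicities. Every resulting tree derives an accepting run of $\mathcal C$ whose bits pass all $2J$ checks.

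Let $R\ge1$ bound the absolute values of the weight coordinates of the base tree and of the pumps. It is computable and independent of $B$. It is exponential in the right-linear case, where the number of leaves is linear in the height.

The leaves of a pump $\gamma$ lie, in the original tree, below a node $\mu$ but not below an equally labelled descendant $\mu'$. This has two consequences.

(i) *If $h_j(\gamma)\ne0$, then $g_j(\gamma)=h_j(\gamma)$.* If $\mu$ and $\mu'$ were both proper ancestors of $\nu_j$, or both incomparable with it, no leaf of $\gamma$ would lie below $\nu_j$. So both are in the subtree of $\nu_j$, and so are all leaves of $\gamma$.

(ii) *At most $2H$ indices $j$ have $g_j(\gamma)\ne0$.* Suppose an edge of $c_j$ lies between the left ends of $\mu$ and $\mu'$. Then $c_j$ is not gone at the first end and has been created at the second. Its two statuses agree, so it is alive at the left end of $\mu$. The right side is symmetric.

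*Rearrangement.* Put
$$L=(d+2)!\,R^{d+2},\qquad B=R\bigl(1+L(2R+1)^D\bigr).$$
There are at most $(2R+1)^D$ pump weights, and $|h_j|>B$ on the whole tree. So for each $j$, some weight with $h_j\ne0$ occurs more than $L$ times. By (i), it has $g_j\ne0$.

Consider the vectors $g=(g_1,\dots,g_J)$ of these frequent weights. Their supports cover all $J$ coordinates, so the supports of any basis chosen among them do too. By (ii), such a basis has at least $J/(2H)=d+2$ elements. Choose frequent weights $w_1,\dots,w_{d+2}$ whose vectors $g$ are linearly independent.

Let $V$ be the space of those $x\in\mathbb Q^{d+2}$ for which $\sum_kx_kw_k$ has its first $d$ coordinates equal to 0. Then $\dim V\ge2$. The map $x\mapsto g(\sum_kx_kw_k)$ is injective and factors through the coordinates $F_j,F'_j$. Hence two of these coordinates, say $F$ and $F'$, are linearly independent as forms on $V$.

The system $x\in V$, $F=1$, $F'=-1$ is therefore solvable over $\mathbb Q$. Apply Cramer's rule and clear the denominator. This gives an integer vector $x\in V$ with $|x_k|\le L$, on which $F>0$ and $F'<0$.

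Change the number of pumps of weight $w_k$ by $x_k$. All multiplicities remain non-negative, and the new run has the same $v$. Both $F$ and $F'$ had value $e$ on the original tree, and now $F'<e<F$. They are values at integer points of the closure for the new path. So $(v,e)$ is surrounded, a contradiction. ∎

*Proof of Theorem 2.* The closed case follows from Lemmas 2 and 3. In general, we refine the grammar so that it checks balance.

A finite-state component marks at most $J$ non-initial clusters as they are created, gives them distinct colours, and follows them. Each colour has an auxiliary output coordinate, which sums the $s_i$ of its cluster.

Each nonterminal records which clusters alive at the left end of its factor coincide with which clusters at the right end. For each unmarked non-initial cluster $c$ alive at either end, it also records $s(\nu,c)$, which must lie in $[-B,B]$. These records are determined at the leaves and are added at binary productions. A production requires total 0 for each such cluster that is alive between its two children but at neither outer end. At the root, all recorded sums must be 0.

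In this way every unmarked non-initial cluster is checked. So the run is balanced exactly when the auxiliary outputs vanish. Let the main output be $(v,2f_\pi(\lfloor t\rfloor))$, and let $O'$ be the set of pairs $(v,f_\pi(\lfloor t\rfloor))$ obtained with auxiliary output $\mathbf 0$.

Balance gives $O'\subseteq O$. By Lemmas 4 and 5, marking the heavy clusters shows that $O'$ contains every pair of $O$ that is not surrounded. Hence $O$ is the union of $O'$ and the surrounded pairs. By (F5) and Lemma 3, membership of $(v,e)$ in $O$ is an effectively given Presburger condition on $(v,\kappa(e))$. This decides all three problems.

If $\mathcal A$ is positive, the refined grammar is right-linear. Since $B$ is exponential, its nonterminals have polynomial length, and it gives a small OCA. The union of this OCA with that of Lemma 3 represents $O$, and Lemma 2 applies. ∎

## 7 ET-EN-opacity with a continuous energy

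We now let the attacker see the duration as well.

**Theorem 3.** *Weak and full ET-EN-opacity are undecidable for closed positive METAs with two clocks, one continuous energy and a fixed number of plain energies. The same holds for weak and full EN-opacity with two continuous energies.*

The duration reveals a single real parameter, and the continuous energy can compare its multiples with integers. We first show that such comparisons suffice to express multiplication. Continued fractions have been used to interpret arithmetic through scalar multiplication in [GP16, HNP21]. Here we need a very restricted form of constraint, whose violations a timed automaton can detect.

A *scalar system* has one real unknown $\alpha>0$ and finitely many unknowns over $\mathbb N$, one of which is called $X$. It consists of:

- a Presburger condition on the integer unknowns;
- finitely many *comparisons* $\alpha x<y$ or $\alpha x>y$, where $x,y$ are integer unknowns;
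- the condition **(S)**: the fractional part of $\alpha j$ lies in $(0,\tfrac12)$ for every integer $1\le j\le X$.

**Lemma 6.** *From an instance of (D), one can construct a scalar system that is solvable iff the instance is. Its number of unknowns depends only on $r$, and all its solutions have $\alpha>1$.*

*Proof.* We make $\alpha$ slightly larger than $n+1/m$, for integer unknowns $n$ and $m$. This lets us multiply by $n$ and by $m$ on suitable ranges. We then store all the $a_i$ as digits of $m$. Linear terms in comparisons stand for fresh unknowns. We list the constraints together with their consequences.

*Step 1: multiplication by $n$.* Require (S), $\Lambda$, $1\le a_i,b_i<n\le X$, $m=3X$ and $n<\alpha<n+1$. Put $\varepsilon=\alpha-n$.

By (S), $\varepsilon<\frac12$. If $j<X$ and $\varepsilon j<\frac12$, then $\varepsilon(j+1)<1$ is the fractional part of $\alpha(j+1)$, so it too is below $\frac12$. Hence $\varepsilon X<\frac12$. It follows that, for $1\le x\le X$,
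$$y<\alpha x<y+1\iff y=nx. \tag{2}$$

*Step 2: multiples of $m$.* Write $\operatorname{near}(Y,V)$ for
$$Y\ge1,\qquad \alpha Y>V,\qquad \alpha(Y-1)<V-n .$$
The two comparisons say that $0<\alpha Y-V<\varepsilon$. Require
$$\operatorname{near}(m,P),\qquad \operatorname{near}(P-1,P_1),\qquad \operatorname{near}(P_1-n,P_2).$$

Put $\theta=\alpha m-P\in(0,\varepsilon)$. The integer $P-nm=\varepsilon m-\theta$ lies in $(0,\frac32)$. So $P=nm+1$ and $\varepsilon m=1+\theta$.

Next, $\alpha(P-1)=nP+n\theta$, with $0<n\theta<n\varepsilon<1$. So $P_1=nP$ and $n\theta<\varepsilon$. Likewise, $P_1-n=n^2m$ and $\alpha n^2m=n^2P+n^2\theta$, with $0<n^2\theta<n\varepsilon<1$. So $n^2\theta<\varepsilon$.

We claim that
$$Y<n^2m\ \text{ and }\ \operatorname{near}(Y,V)\quad\Longrightarrow\quad (Y,V)=(km,kP)\ \text{ for some integer }k. \tag{3}$$
Write $Y=km+s$ with $0\le s<m$ and $k<n^2$. Then $\alpha Y=kP+ns+(k\theta+\varepsilon s)$, and
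$$0\le k\theta+\varepsilon s\le 1+(k+1)\theta-\varepsilon<1 .$$
Thus $k\theta+\varepsilon s$ is the fractional part of $\alpha Y$. It is below $\varepsilon$, so $s=0$ and $V=kP$. This proves (3).

*Step 3: multiplication by $m$.* For each $i$, require
$$Y_i<P-1,\qquad \operatorname{near}(Y_i,V_i),\qquad \operatorname{near}(V_i-b_i,V_i').$$
By (3), $Y_i=km$ and $V_i=knm+k$ for some $1\le k<n$. The number $V_i-b_i=knm+(k-b_i)$ is below $n^2m$, so by (3) it is a multiple of $m$. Since $|k-b_i|<n\le m$, we get $k=b_i$. Hence $Y_i=b_im$.

*Step 4: extracting the products.* Require
$$m=\sum_{j=1}^r a_jn^{2j},\qquad Y_i=\sum_{j=1}^r d_{ij}n^{2j},\qquad 1\le d_{ij}<n^2,\qquad c_i=d_{ii}.$$
The polynomials in $n$ are evaluated by Horner's rule. Each multiplication by $n$ is expressed by (2), including the condition $1\le x\le X$. As $b_ia_j<n^2$, uniqueness of expansions in base $n^2$ gives $d_{ij}=b_ia_j$. So $c_i=a_ib_i$, and the instance of (D) is solvable.

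*Converse.* Take a solution of (D). Choose a multiple $n$ of 3 with $n\ge3a_i$ and $n\ge 3b_i$ for all $i$. Define $m$ as in Step 4, and let $X=m/3$. Then $X\ge n$. Put
$$\alpha=n+\frac{1+\theta}{m},\qquad\text{where }0<\theta<\frac1{n^2m}.$$
We have $\varepsilon X=(1+\theta)/3<\frac12$, so (S) holds.

With $P=nm+1$, the relation $\operatorname{near}(km,kP)$ holds for all $1\le k\le n^2$. The values $k=1,n,n^2,b_i,b_in$ satisfy Steps 2 and 3. In Step 4, take $d_{ij}=b_ia_j$. Every number that is multiplied by $n$ there is positive and at most $\max_i b_im/n\le X$, so (2) applies. ∎

*Proof of Theorem 3.* Take the system of Lemma 6. Add an unknown $W$ with the comparison $\alpha X<W$. Also add an unknown $B$ equal to twice the sum of all other integer unknowns. Solvability is unchanged. Let $K$ be the set of integer vectors $v$ satisfying the Presburger condition. Each coordinate of $v$, including $B$, is a plain energy.

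When $\alpha X<W$, condition (S) fails iff
$$2y-1\le2\alpha j\le2y\quad\text{for some integers }1\le j\le X,\ 1\le y\le W. \tag{4}$$
For the forward direction, take $y=\lceil\alpha j\rceil$.

*Shape of the runs.* Each run of $\mathcal P$ and $\mathcal Q$ initialises a two-phase wheel; write $\xi=\xi_1$. It generates some $v\in K$, performs exactly $B$ rounds, and finally waits at rate 0 until $x_1=1$. Its duration is $B+1+\xi$. The observation therefore determines both $v$ and $\xi$.

A phase can be split, by an unguarded edge, into a part of rate 1 and a part of rate 0. It then adds to the continuous energy $\eta$ any amount between 0 and its length. So we have four types of round. They add to $\eta$ exactly 0, exactly $\xi$, any amount in $[0,\xi]$, or any amount in $[0,1]$. Between rounds, we also allow the update $\eta:+1$.

Any Presburger relation between $v$, the numbers of rounds of each type and the number of updates $\eta:+1$ can be enforced. By (F5), take an NFA whose Parikh image is this relation. Make its states urgent locations, and replace each letter by the corresponding round or update.

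*The automaton $\mathcal P$.* It uses $B$ rounds of type 0 and $B$ updates. Its observations are all those with $v\in K$, $\xi\in[0,1]$ and $\eta=B$.

*The automaton $\mathcal Q$.* It has one branch for each comparison and one for (4). Each branch detects a violation for $\alpha=1/\xi$, as shown in the table. In the last branch, $j$ and $y$ are existentially quantified in the Presburger relation, within the ranges of (4).

| Violation | Condition on $\xi$ | Rounds | Updates $\eta:+1$ |
|---|---|---|---|
| $\alpha x\le y$ | $x\in[0,\xi y]$ | $y$ of type $[0,\xi]$ | $B-x$ |
| $\alpha x\ge y$ | $x\in[\xi y,\xi y+x]$ | $y$ of type $\xi$, and $x$ of type $[0,1]$ | $B-x$ |
| (4) | $2j\in[\xi(2y-1),2\xi y]$ | $2y-1$ of type $\xi$, and one of type $[0,\xi]$ | $B-2j$ |

Each branch is padded to $B$ rounds with rounds of type 0. The choice of $B$ makes all these counts non-negative. Given $v\in K$ and $\xi$, a branch can end with $\eta=B$ exactly when its condition on $\xi$ holds.

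For $\xi=0$, the branch of the comparison $\alpha X<W$ can always end with $\eta=B$. For $\xi>0$, the observation of $\mathcal P$ is missing from $O(\mathcal Q)$ iff $(1/\xi,v)$ solves the scalar system. Every solution has $\alpha>1$, so it arises from some $\xi\in(0,1)$. Hence $O(\mathcal P)\not\subseteq O(\mathcal Q)$ iff (D) has a solution.

For the statement on EN-opacity, add an energy with rate 1 everywhere and no updates. Its final value is the duration. ∎

Specify a class of guarded METAs by finitely many energies, each granted some of three *permissions*: to be continuous, to be non-monotone, and to be guarded. Allow arbitrarily many plain energies in addition.

**Corollary 1.** *For such a class and for $\delta\in\{\text{weak},\text{full}\}$:*

1. *$\delta$-ET-EN-opacity is decidable iff at most one energy may be non-monotone and none may be continuous.*
2. *$\delta$-EN-opacity is decidable iff at most one energy may be non-monotone, at most one may be continuous, and the latter, if present, has no other permission.*

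*Proof.* The conditions are sufficient by Theorems 1 and 2. If they fail, the class contains one of the undecidable classes of Proposition 1, Proposition 2 or Theorem 3. ∎

## 8 Conclusion

We determined the complexity of EN- and ET-EN-opacity for discrete guarded METAs with at most one non-monotone energy. We also determined how far decidability of weak and full opacity extends when plain energies are unrestricted. Table 1 summarises the results.

| Energies besides plain ones | Observation | $\exists$ | Weak and full | Reference |
|---|---|---|---|---|
| Discrete, guarded, at most one non-monotone | EN, ET-EN | PSPACE-complete | coNEXPTIME-complete | Theorem 1 |
| The same, plus one continuous, positive, unguarded | EN | decidable† | decidable† | Theorem 2 |
| One continuous, positive, unguarded | ET-EN | not addressed | undecidable | Theorem 3 |
| Two continuous, positive, unguarded | EN | not addressed | undecidable | Theorem 3 |
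| Two discrete, non-monotone, unguarded | EN, ET-EN | not addressed | undecidable | Proposition 1 |
| One continuous, guarded or non-monotone | EN | undecidable | undecidable | Proposition 2 |

**Table 1.** Summary. †The upper bounds of the first row hold for positive automata and for closed automata.

We do not know the exact complexity in Theorem 2 when the continuous energy, strict clock constraints and a non-monotone energy are all present. Our undecidability proofs use a fixed but large number of plain energies. It remains open whether weak ET-EN-opacity is decidable with one positive unguarded continuous energy and no other energy.
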